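# Transferability of Ego-graph Information Maximization by Counting Mismatched Ego-graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) trained on one graph is often reused on another. Zhu et al. (NeurIPS 2021) bounded the resulting change in their ego-graph information maximization (EGI) loss by a constant plus average spectral distances between local graph Laplacians. Their proof follows a perturbation through every layer of two networks. We give a proof with no perturbation analysis. Under the hypotheses of the theorem, equal ego-graphs receive equal scores, while unequal ego-graphs have Laplacians at least $1/(r+1)$ apart, where $r$ bounds the neighborhood size. Since the scores are bounded, the theorem follows, and its additive constant can be taken to be zero.

## 1 Introduction

Pre-training a GNN is useful when its behavior on a source graph $G_a$ carries over to a target graph $G_b$. Zhu et al. [1] study this by treating each graph as a sample of $k$-hop ego-graphs. Let $\Delta$ and $\tilde\Delta$ be the average spectral distances between source and target ego-graph Laplacians, in the edge directions used by the encoder and the discriminator respectively. Their main result, Theorem 3.1, states that for structure-respecting node features

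$$|\mathcal L_{\rm EGI}(G_a)-\mathcal L_{\rm EGI}(G_b)|\le \mathcal O\big(\tilde C\tilde\Delta+C_0\big). \tag{1}$$

Their Appendix A gives the detailed form

$$|\mathcal L_{\rm EGI}(G_a)-\mathcal L_{\rm EGI}(G_b)|\le \mathcal O\big(M+C\Delta+\tilde C\tilde\Delta\big). \tag{2}$$

The constant $C$ belongs to the encoder and $\tilde C$ to the discriminator. The additive terms $C_0$ and $M$ depend on the networks and the node features. The constants may also depend on the norms of the local Laplacians. The factor hidden by $\mathcal O$ depends on the scoring layer, the depth and the neighborhood size.

In this work, we prove both forms by counting the pairs of ego-graphs that differ. After recalling the model (§3.1), we show that the fraction of such pairs bounds the loss difference and is itself bounded by the Laplacian distances (§3.2). A large enough $M$ would make (2) a mere consequence of boundedness, so we prove it with $M=0$ and explicit coefficients. The complete proof takes three short steps (Appendix A) and uses no result from the literature.

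## 2 Related Work

The usual way to compare a GNN on two graphs is to bound the error created at each layer and propagate it to the output [2, 3, 4]. The proof in [1], the only earlier proof of (1) and (2) that we know, follows this route with the node-wise view of Verma and Zhang [5].

A second line of work compares distributions of local structures. Yehudai et al. [6] study size generalization using the fact that a GNN is constant on nodes with the same local pattern. Chuang and Jegelka [7] use optimal transport between computation trees. Roddenberry et al. [8] bound the change in the average of a bounded local function, using a metric that puts all non-isomorphic rooted balls at one fixed distance. Our Step 2 is a version of this idea, and amounts to the standard coupling inequality [9].

Closest to our Step 3 is the work of Gany et al. [10], who compare stability bounds with bounds on the diameter of a network's outputs. They note that an edge flip moves an adjacency matrix by at least $\sqrt2$ in Frobenius norm, and deduce that their stability bound for attention networks never beats the diameter bound. We use the same kind of separation to derive a spectral bound from a diameter bound. Our contribution is to show that these elementary ideas suffice for the EGI theorem and remove its additive term.

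## 3 Transferability of EGI

The model and hypotheses below are those of [1]. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The latter is denoted $\lambda_{\max}$ in [1].

### 3.1 Ego-graphs and the EGI objective

**Definition 3.1 (Ordered ego-graph).** An ordered $k$-hop ego-graph $g$ is a graph with a center node, all of whose nodes lie within $k$ hops of the center. The $q$-th node of hop $p$ has label $(p,q)$. Edges may be directed, and $\tilde g$ denotes $g$ with its edges reversed. Two ego-graphs are equal if they have the same labeled nodes and edges.

As in [1], each node has at most $r$ neighbors. Let $A$ be the $0/1$ adjacency matrix of $g$ with self-loops added, and let $D$ be its out-degree matrix. Put
$$L_g=I-D^{-1/2}AD^{-1/2}.$$
Define $\tilde L_g$ in the same way from $\tilde g$ and its in-degrees. The normalizations $D^{-1}A$ and $AD^{-1}$ work equally well below. To subtract the Laplacians of two ego-graphs, insert an isolated node wherever one lacks a label that the other has.

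**Encoder and discriminator.** Given the feature matrix $X$ of $g$, two GCNs with a 1-hop polynomial filter $\phi$ compute, for $\ell=1,\dots,k$,

$$Z^{(\ell)}=\sigma\big(\phi(L_g)Z^{(\ell-1)}\theta^{(\ell)}\big),\qquad H^{(\ell)}=\sigma\big(\phi(\tilde L_g)H^{(\ell-1)}\tilde\theta^{(\ell)}\big),\qquad Z^{(0)}=H^{(0)}=X.$$

The embedding of $g$ is the center row of $Z^{(k)}$. The discriminator scores $g$ against an embedding $z$ by

$$\mathcal D(g,z)=\sum_{e\in T(g)}\log\operatorname{sig}\Big(U^{\top}\tau\big(W^{\top}[h_e;x_e;z]\big)\Big). \tag{3}$$

Here $\operatorname{sig}(t)=1/(1+e^{-t})$, the activation $\tau$ is $\gamma$-Lipschitz, and brackets denote concatenation. The vector $h_e$ is a row of some $H^{(\ell)}$ and $x_e$ is a row of $X$, both selected by a fixed rule from $g$ and $e$.

The set $T(g)$ consists of the non-center nodes in Appendix A of [1], and of the edges in its main text. We allow either. Its size is at most $N=r+\dots+r^k$ in the first case and $N=r+\dots+r^{k+1}$ in the second.

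**The loss.** Let $G$ have ego-graphs $g_1,\dots,g_n$ with embeddings $z_1,\dots,z_n$. With $\operatorname{sp}(t)=\log(1+e^t)$,

$$\mathcal L_{\rm EGI}(G)=\mathbb E_{i,j}\Big[\operatorname{sp}\big(-\mathcal D(g_i,z_i)\big)+\operatorname{sp}\big(\mathcal D(g_i,z_j)\big)\Big], \tag{4}$$

where $i$ and $j$ are each uniform on $\{1,\dots,n\}$. Their joint law is arbitrary. This covers both independent negatives, as in the proof in [1], and negatives with $j\ne i$, as in its definition of the loss.

### 3.2 Transferability analysis based on mismatched ego-graphs

**Definition 3.2 (Structure-respecting features [1]).** Node features are structure-respecting if there is a function $f$, common to both graphs, such that every ordered ego-graph $g$ has feature matrix $X=f(g)$.

This includes features that are a function of $L_g$. We need neither continuity nor injectivity of $f$.

Let $G_a$ have ego-graphs $g_1,\dots,g_n$, and let $G_b$ have ego-graphs $g'_1,\dots,g'_m$. The distances in (1) and (2) are

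$$\Delta=\frac1{nm}\sum_{i,i'}\|L_{g_i}-L_{g'_{i'}}\|,\qquad \tilde\Delta=\frac1{nm}\sum_{i,i'}\|\tilde L_{g_i}-\tilde L_{g'_{i'}}\|.$$

We compare them with the *mismatch rate*

$$\rho=\frac1{nm}\,\#\{(i,i'):g_i\ne g'_{i'}\}.$$

Our constants, with bounds taken over the ego-graphs of both graphs, are as follows.

- $s\le r+1$ is the largest degree used in normalizing a Laplacian.
- $c_z$ bounds the row norms of $Z^{(0)},\dots,Z^{(k)}$, and $c_h$ those of $H^{(0)},\dots,H^{(k)}$. The coefficients in [1] contain the same constants, required there to bound the norms of the whole matrices.
- $\kappa=\log2+|U^\top\tau(0)|+\gamma\|U\|\|W\|$ depends only on the scoring layer.

**Theorem 3.1 (EGI transferability).** *If the node features are structure-respecting, then*

$$|\mathcal L_{\rm EGI}(G_a)-\mathcal L_{\rm EGI}(G_b)|\le 3N\kappa\,(2c_z+1+c_h)\,\rho \tag{5}$$

*and*

$$\rho\le\min\{1,\ s\Delta,\ s\tilde\Delta\}. \tag{6}$$

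*Consequently, (1) and (2) hold with hidden factor $3N\kappa$ and*

$$M=0,\qquad C=2sc_z,\qquad \tilde C=s(1+c_h),\qquad C_0=2c_z.$$

*Proof.* See Appendix A. ∎

Using $\rho\le s\tilde\Delta$ throughout (5) also gives the bound $3N\kappa(C+\tilde C)\tilde\Delta$. Thus the single distance in (1) controls the loss difference with no additive term.

**Remark 1.** The constants can be expressed through the weights and local spectra, independently of $n$ and $m$. For $\sigma=\mathrm{ReLU}$, the inequality $\|\sigma(PZ\theta)\|_F\le\|P\|\|Z\|_F\|\theta\|$ lets us take
$$c_z=\max_g\|f(g)\|_F\cdot\max_{g,\ell}\big\{1,\ \|\phi(L_g)\|\,\|\theta^{(\ell)}\|\big\}^k.$$
The same formula with $\tilde L_g$ and $\tilde\theta^{(\ell)}$ gives $c_h$.

**Remark 2.** Passing through $\rho$ costs only a constant factor. If $\Lambda$ bounds the norms of the padded Laplacians, then $\tilde\Delta\le2\Lambda\rho$, since equal pairs contribute zero. Hence $\rho/s\le\tilde\Delta\le 2\Lambda\rho$. When the ego-graphs are trees directed toward their centers, $s\le2$ whatever the value of $r$.

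**Connection with the original proof.** The proof in [1] pads the sums (3) to equal length and proves a submatrix inequality by eigenvalue interlacing. It then derives and solves a recursion for differences of hidden states, which it applies to the encoder and again at each node of the discriminator. Even a streamlined layerwise proof in the style of [2] needs both a bound on the hidden states and a recursion for their differences. Ours needs only the bound. It therefore applies unchanged to any deterministic networks acting on $(g,X)$, including the GIN encoder in the experiments of [1].

**Limitations.** The theorem in [1] leaves its constants unspecified, and we do not claim that ours are always numerically smaller than those of a layerwise analysis. Removing $M$ uses both Definition 3.2 and the fact that adjacency matrices have entries $0$ and $1$. For arbitrary features or real edge weights, Step 1 below still bounds the loss difference by $2N\kappa(2c_z+1+c_h)$, which gives (2) only with a positive $M$.

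## 4 Conclusion

The EGI transferability theorem follows from bounded scores and the separation of distinct ego-graph Laplacians, and it holds without an additive constant. The proof also shows that the average Laplacian distance is comparable to the fraction of mismatched pairs. Explaining why this distance predicts transfer when nearly all pairs are mismatched will require a finer analysis.

## A Theory Details

### A.1 Proof for Theorem 3.1

Put $B=N\kappa(2c_z+1+c_h)$.

**Step 1: any two scores differ by at most $B$.** Consider a term of (3), with $v=[h_e;x_e;z]$ and $t=U^\top\tau(W^\top v)$. We have $\|v\|\le c_h+2c_z$ and $|t|\le|U^\top\tau(0)|+\gamma\|U\|\|W\|\|v\|$. Therefore

$$0\le-\log\operatorname{sig}(t)=\log(1+e^{-t})\le\log2+|t|\le\kappa(1+c_h+2c_z).$$

There are at most $N$ terms, so every score lies in $[-B,0]$.

**Step 2: only mismatched pairs contribute.** Draw $(i,j)$ for $G_a$ as in (4), and independently draw $(i',j')$ for $G_b$. Each of the events $g_i\ne g'_{i'}$ and $g_j\ne g'_{j'}$ has probability $\rho$. Write $z'$ for the embeddings in $G_b$. Since $\operatorname{sp}$ is 1-Lipschitz,

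$$|\mathcal L_{\rm EGI}(G_a)-\mathcal L_{\rm EGI}(G_b)|\le \mathbb E\big|\mathcal D(g_i,z_i)-\mathcal D(g'_{i'},z'_{i'})\big|+\mathbb E\big|\mathcal D(g_i,z_j)-\mathcal D(g'_{i'},z'_{j'})\big|.$$

By Definition 3.2, equal ego-graphs have equal features, and hence equal hidden states and embeddings. So the first difference vanishes unless the first event occurs, and the second vanishes unless at least one of the two occurs. By Step 1, the right side is at most $B\rho+2B\rho$. This is (5).

**Step 3: mismatched pairs have separated Laplacians.** Suppose $g\ne g'$. Every non-center node lies on an edge to another node, so these edges determine the ego-graph. Thus some pair $(u,w)$ of distinct labels is an edge of exactly one of $g$ and $g'$.

The corresponding entry is zero in one Laplacian. In the other it is $-1$ divided by a degree or by the geometric mean of two degrees, so its absolute value is at least $1/s$. The spectral norm of a matrix is at least the absolute value of any entry, so
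$$\|L_g-L_{g'}\|\ge 1/s.$$
The reversed edge gives $\|\tilde L_g-\tilde L_{g'}\|\ge1/s$ in the same way. Averaging over all $nm$ pairs yields $\Delta,\tilde\Delta\ge\rho/s$. Together with $\rho\le 1$, this is (6).

Finally, write the right side of (5) as $3N\kappa\,[\,2c_z\rho+(1+c_h)\rho\,]$. By (6), the second summand is at most $\tilde C\tilde\Delta$. The first is at most $C_0$, which gives (1), and also at most $C\Delta$, which gives (2) with $M=0$. ∎
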